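# Exact Identifiability for Linear Mixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Mixed causal model (LiM) combines linear equations for continuous variables with logistic equations for binary ones. Known identifiability results for it give sufficient conditions. We determine exactly when two faithful LiM models have the same distribution, for every graph, every parameter value and all positive error densities. This happens if and only if they are linked by five kinds of moves, where intermediate models may contain a product of two binary parents. Three moves reverse an edge, and two exchange a pair of binary variables. No smoothness, moment, tail or non-Gaussianity assumption is needed. We derive explicit necessary and sufficient conditions for identifiability, and we give non-Gaussian models that are unidentifiable although none of their edges can be reversed alone.

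**Keywords:** causal discovery, mixed data, identifiability, distribution equivalence

## 1. Introduction

Conditional independences determine a causal graph only up to Markov equivalence. Chickering (1995) showed that equivalent graphs are linked by reversals of covered edges. Restrictions on the structural equations can remove this ambiguity, as in linear non-Gaussian models (Shimizu et al., 2006) and additive noise models (Peters et al., 2014). For linear models with continuous variables and arbitrary errors, Hoyer et al. (2008) described the ambiguity that remains.

For mixed data, Li and Shimizu (2018) combined linear and logistic equations. Wei et al. (2018) proved bivariate identifiability for Laplace errors and zero intercepts. Zeng et al. (2022) gave sufficient conditions in the multivariate case. Besides faithfulness and positive densities, they require each error ratio $f(y)/f(y-b)$ to have a finite non-zero limit as $y\to\pm\infty$. They also require distinct marginals for the binary variables and a conditional bivariate restriction on every edge.

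Later work has widened the model class. Yao et al. (2025) gave sufficient conditions for mixed additive noise models. For two variables, Maeda et al. (2025) derived the functional equation that a reversible threshold model must satisfy, and excluded it by a genericity assumption. Bodik and Chavez-Demoulin (2023) treated parametric conditionals. Mishra and Mitra (2026) oriented, at every parameter value, the edges of a given skeleton between ordinal and exponential-family nodes with at least three values each. None of these results determines the observational equivalence class of a multivariate LiM model with unknown error densities.

This paper determines that class. Its contributions are as follows.

(i) We characterize all faithful LiM models with a given distribution (Theorem 12). The tail condition, the condition on marginals and the edgewise restriction of Zeng et al. are all removed.

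(ii) We give explicit necessary and sufficient conditions for identifiability. One holds for all errors when certain linear equations among the binary parameters fail (Corollary 13). The other holds for all parameters under a weaker tail condition than that of Zeng et al. (Corollary 14).

(iii) We show that edge reversals alone do not give the answer (Section 5).

We borrow the comparison of sinks from Peters et al. (2014), and the use of finite differences from proofs of the Darmois–Skitovich theorem (Kagan et al., 1973).

## 2. Preliminary and Model Definition

Let $x_i$, $i\in V$, be finitely many variables, each continuous or $\{0,1\}$-valued. Write $A+i$ and $A-i$ for adding and removing a node, and put $\phi(s)=\log(1+e^s)$.

**A1.** The variables form a directed acyclic graph (DAG) $G$ and have independent errors $e_i$. Node $i$ has the predictor $h_i=c_i+\sum_{j\in\mathrm{pa}(i)}b_{ij}x_j$, with all $b_{ij}\ne0$.

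**A2.** A continuous variable satisfies $x_i=h_i+e_i$, where $e_i$ has a density $f_i$ that is positive almost everywhere. We absorb $c_i$ into $e_i$.

**A3.** A binary variable is the indicator of $h_i+e_i>0$, where $e_i$ is standard logistic. Thus $p(x_i\mid x_{\mathrm{pa}(i)})=\exp\{x_ih_i-\phi(h_i)\}$.

**Definition 1 (LiM and extended models)** *A LiM model is a model satisfying A1–A3. An extended model has one further freedom: a binary node with exactly two parents, both binary, may have arbitrary log-odds $h_i$. That is, $h_i$ may contain the product of the two parents.*

Unlike Zeng et al., we allow Gaussian errors. Extended models serve as intermediate steps, since one move may create a product term that a later move removes. Models with the same graph and the same conditional distributions are regarded as equal.

A model is *faithful* if its conditional independences are exactly the d-separations of its graph. A faithful LiM model is *identifiable* if no other faithful LiM model has its distribution. Two faithful models with the same distribution have Markov equivalent graphs, which means the same skeleton and v-structures (Verma and Pearl, 1990). Faithfulness also gives:

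**(F)** Adjacent nodes are dependent given any set of other nodes.

An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)+i$. Reversing it gives a Markov equivalent DAG (Chickering, 1995).

We call a node $i\in K$ *linear in $K$* if the law of $x_i$ given $x_{K-i}$ has the form A2 or A3 with some affine predictor, whose coefficients may vanish. In a faithful model, (F) makes the coefficient of every neighbour of $i$ in $K$ non-zero.

A set $K$ of binary nodes is *pairwise* if the multilinear polynomial $\log p(x_K)$ has degree at most two. A node of a binary set $K$ is linear in $K$ exactly when it occurs in no monomial of degree three or more.

Write $\Delta_a\psi(s)=\psi(s+a)-\psi(s)$. For a function $L$ of several variables, $D_iL$ denotes a difference in $x_i$. If $i$ is binary, it is $L|_{x_i=1}-L|_{x_i=0}$. If $i$ is continuous, it has some non-zero step. Identities involving densities hold almost everywhere, and coordinates are fixed using Fubini's theorem.

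**Lemma 2** *Let $a,a',b,\beta,\beta'$ be non-zero.*

*(a) $\Delta_a\phi$ is strictly monotone, with limits $0$ at $-\infty$ and $a$ at $+\infty$.*

*(b) $\Delta_a\Delta_b\phi(s)$ is a strictly monotone function of $\tau=|s+(a+b)/2|$, asymptotic to a non-zero multiple of $e^{-\tau}$. In particular, no third difference of $\phi$ with non-zero steps vanishes identically.*

*(c) If $\Delta_a\phi(\beta y+\rho)-\Delta_{a'}\phi(\beta'y+\rho')$ is constant in $y$, then $(\beta',\rho',a')=\pm(\beta,\rho,a)$.*

**Proof** Part (a) holds because $\phi'$ increases strictly from $0$ to $1$. Part (b) follows from
$$\Delta_a\Delta_b\phi(s)=\log\frac{\cosh\tau+\cosh\frac{a+b}2}{\cosh\tau+\cosh\frac{a-b}2}.$$
For (c), the identity $\phi(-s)=\phi(s)-s$ shows that negating a triple changes its term by a constant. So assume $\beta,\beta'>0$. The limit $y\to-\infty$ shows that the constant is zero, and $y\to+\infty$ gives $a=a'$. Strict monotonicity then gives $\beta y+\rho=\beta'y+\rho'$. ■

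## 3. Identifiability Conditions of the LiM

### 3.1. Bivariate cases

We first study one pair of variables, conditionally on others.

**Definition 3** *For $b\neq0$, a positive density $f$ is $b$-Gaussian if $\log f(y-b)-\log f(y)$ is affine in $y$.*

These are exactly the products of a Gaussian density and a $b$-periodic function. Indeed, if a polynomial $q$ of degree at most two has the same difference as $\log f$, then $fe^{-q}$ is $b$-periodic. Integrability forces $q$ to have a negative quadratic coefficient. In particular, the affine function in Definition 3 has non-zero slope.

**Lemma 4** *Let $K=A+i+j$ have a positive density. Suppose that $i$ and $j$ are both linear in $K$ and are dependent given $x_A$. Let $j$ be continuous, with $x_j=bx_i+\mu(x_A)+e$ and error density $f$. Then $i$ is linear in $A+i$. Moreover:*

*i) if $i$ is continuous, then $e$ and the error of $i$ in $A+i$ are Gaussian;*

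*ii) if $i$ is binary, then $f$ is $b$-Gaussian.*

**Proof** i) Write $x_i=b'x_j+\mu'(x_A)+e'$. Dependence gives $bb'\ne0$. Given $x_A$, the variables $x_i$ and $e$ are independent, and so are
$$x_j=bx_i+e+\mu,\qquad e'=(1-bb')x_i-b'e-b'\mu-\mu'.$$
Since $e$ is not independent of $bx_i+e$, we have $bb'\neq1$. The Darmois–Skitovich theorem says that, if two linear forms in independent variables are independent, every variable occurring in both is Gaussian. Hence $e$ and $x_i$ are Gaussian given $x_A$.

Zero covariance gives $b(1-bb')\mathrm{Var}(x_i\mid x_A)=b'\mathrm{Var}(e)$, so the conditional variance is constant. Since $E(e'\mid x_A)$ is constant, $E(x_i\mid x_A)$ is affine.

ii) Put $y=x_j-\mu(x_A)$. By Bayes' rule,
$$\mathrm{logit}\,P(x_i=1\mid x_A,x_j)=\mathrm{logit}\,P(x_i=1\mid x_A)+\log\frac{f(y-b)}{f(y)}.\tag{1}$$
The left side is affine in $(x_A,y)$. Thus each term on the right is affine. ■

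We will often use the following consequence for faithful models.

**(D)** If $i$ is binary and $i,j$ are adjacent and both linear in $K$, then $D_j\log p(x_K)$ is affine for a suitable step.

For binary $j$, this difference is its log-odds. For continuous $j$, use the step $b$ of Lemma 4.

**Lemma 5** *Let $A+i+j$ have a positive density, with $i$ binary and $j$ continuous. Suppose that $j$ is linear in $A+i+j$, with coefficient $b\ne0$ on $x_i$. If $j$ is also linear in $A+j$, then $x_i$ is independent of $x_A$.*

**Proof** The laws of $x_j=bx_i+\mu(x_A)+e$ given different values of $x_A$ are translates of each other. Divide their characteristic functions by that of $e$ near zero, and continue analytically. It follows that the laws of $bx_i$ given $x_A$ are translates of each other. All have support $\{0,b\}$, so they coincide. ■

**Definition 6 (Reversals)** *Let $i\to j$ be covered, and put $W=\mathrm{pa}(i)$ and $K=W+i+j$. A reversal replaces the edge by $j\to i$ and refactors $p(x_i,x_j\mid x_W)$ accordingly. It is allowed in three cases.*

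*R1. Both nodes are continuous, with Gaussian errors.*

*R2. $W=\emptyset$, one variable $s$ is binary, the other variable $y$ is continuous, and $p(y\mid s)=f(y-bs)$ for some $b$-Gaussian $f$.*

*R3. All nodes of $K$ are binary, and either $|W|\le1$, or $|W|=2$ and $K$ is pairwise.*

If $i$ is the binary node in R2, the condition says that $f_j$ is $b_{ji}$-Gaussian. If $i$ is the continuous node, it says that $q(y)=f_i(y)/(1+e^{c_j+b_{ji}y})$ satisfies $q(y-b)/q(y)\propto e^{b_{ji}y}$ for some $b\ne0$. This is the logistic case of the equation of Maeda et al. (2025, Lemma 1). Its Gaussian solution is classical in discriminant analysis; see Janzing et al. (2009) for the causal setting.

**Theorem 7** *Let $i\to j$ be a covered edge of a faithful extended model, with $W$ and $K$ as above.*

*(a) Each of R1–R3 gives a faithful extended model with the same distribution.*

*(b) If $i$ is linear in $K$, then either one of R1–R3 applies, or $W\neq\emptyset$, $i$ is binary and $j$ is continuous.*

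*In particular, a two-variable LiM model with an edge is identifiable if and only if none of R1–R3 applies.*

**Proof** (a) In R1, the pair is Gaussian given $x_W$, with affine mean and constant covariance. In R2, both factorizations have the required form, by (1). In R3, a binary node with at most two binary parents is unrestricted, and a node with three parents is linear because $K$ is pairwise. The new graph is Markov equivalent to the old one, so faithfulness is kept.

(b) If $K$ is all binary and $|W|\le1$, then R3 applies. Otherwise $j$ has no product term, so it is linear in $K$. There are four cases.

i) Both nodes are continuous. Lemma 4 gives R1.

ii) Only $j$ is continuous. Lemma 4 gives R2 if $W=\emptyset$.

iii) Only $i$ is continuous. It is linear in both $K$ and $W+i$. Lemma 5 makes $x_j$ independent of $x_W$, so $W=\emptyset$ by (F). Lemma 4 gives R2.

iv) Both nodes are binary. If $W$ consists of two binary nodes, every monomial of degree at least three would contain $i$ or $j$. So $K$ is pairwise and R3 applies.

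Otherwise $h_i$ is affine. Write $h_j=bx_i+\mu(x_W)$. The log-odds of $i$ in $K$ equal $h_i+bx_j-\Delta_b\phi(\mu(x_W))$, so the last term is affine. By Lemma 2(a), $W$ contains no continuous node. This leaves $|W|\ge3$. Differencing in one coordinate of $W$ then shows that a second difference of $\phi$ has the same value at three distinct points, contrary to Lemma 2(b). ■

An isolated binary pair is therefore never identifiable when the intercepts are free. This does not conflict with Zeng et al. (2022, Theorem 2), whose hypotheses for such a pair cannot hold together. Their equality $P(x_i=1\mid x_j=0)=P(x_j=1\mid x_i=0)$ forces $p(1,0)=p(0,1)$, whereas they also require unequal marginals.

### 3.2. From bivariate to multivariate cases

With more variables, non-linear terms from different equations can cancel. We study this along nested parent sets.

**Definition 8 (Tower)** *Nodes $z_1,\dots,z_n$ form a tower over a set $N$ if $\mathrm{pa}(z_l)=N_{l-1}$ for all $l$, where $N_l=N\cup\{z_1,\dots,z_l\}$.*

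**Lemma 9** *In a faithful extended model, let $z_1,\dots,z_n$ be a tower over $N$, none of whose nodes has a product term. Suppose that $w\in N$ is linear in $N_n$. Let $k$ be the largest index for which $z_k$ is binary, or $0$ if there is none. Then $w$ is linear in $N_l$ for $k\le l\le n$. If $k\ge2$, then $w$ is binary and either*

*(a) $N_k$ has at most four nodes, all binary; or*

*(b) $k=2$, $N=\{w\}$ and $z_1$ is continuous.*

**Proof** The first claim follows by applying Lemma 4 to $z_n,\dots,z_{k+1}$ in turn.

Let $k\geq2$. Put $z=z_k$, $t=z_{k-1}$ and $A=N_{k-2}-w$, and write $h_z=\alpha x_w+\gamma x_t+\nu(x_A)$. We have
$$\log p(x_{N_k})=\log p(x_A,x_w)+\log p(x_t\mid x_A,x_w)+x_zh_z-\phi(h_z).\tag{2}$$
By (D), applying $D_w$ with some step $\delta$ to (2) gives an affine function. If $w$ is binary, then $\delta=1$, and $x_w$ is read as $0$ after differencing.

i) Suppose that $t$ is binary. Applying $D_t$ as well shows that
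$$\Delta_\gamma\Delta_{\alpha\delta}\phi(\alpha x_w+\nu(x_A))$$
is constant. By Lemma 2(b), its argument takes at most two values. All coefficients are non-zero. Hence $w$ is binary, and $A$ is empty or a single binary node. This is (a).

ii) Suppose that $t$ is continuous. Let $y=x_t-h_t$ be its error, and write $h_z=\gamma y+\rho(x_A,x_w)$ with $\rho$ affine. Then $P(x_z=1\mid x_A,x_w)$ is a function of $\rho$. By (F), every variable of $A+w$ has a non-zero coefficient in $\rho$. The differenced form of (2), at $x_z=0$, reads
$$\log\frac{f_t(y-b_{tw}\delta)}{f_t(y)}-\Delta_{\alpha\delta}\phi(\gamma y+\rho)=\beta y+F(x_A,x_w)$$
for some constant $\beta$ and function $F$. Subtract this identity at two values of $(x_A,x_w)$. Lemma 2(c) shows that the two values of $\rho$ agree. So no free variable remains in $\rho$, which means that $w$ is binary and $A=\emptyset$. This is (b). ■

Now let $v$ be binary, and let $u_1,\dots,u_m$, $m\ge1$, be a tower over $\mathrm{pa}(v)+v$. Put $N=\mathrm{pa}(v)\cup\{u_1,\dots,u_m\}$. Call the tower *transparent* if $v$ is linear in $N+v$ and the tower has one of two shapes.

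- **Shape I:** every $u_l$ is continuous.
- **Shape II:** $\mathrm{pa}(v)=\emptyset$, $m\ge2$, and $u_2$ is the only binary node of the tower.

We then write $g(x_N)$ for the affine log-odds of $v$ given $x_N$.

Lemma 4 and (1) express transparency through the parameters. Shape I is transparent exactly when $h_v$ is affine and every $f_{u_l}$ is $b_{u_lv}$-Gaussian. For shape II, write $h_{u_1}=bx_v$ and $h_{u_2}=c+\gamma x_{u_1}+\alpha x_v$. It is transparent exactly when $f_{u_l}$ is $b_{u_lv}$-Gaussian for all $l\ge3$ and
$$\log\frac{f_{u_1}(y-b)}{f_{u_1}(y)}-\Delta_\alpha\phi(c+\gamma y)\quad\text{is affine in }y.\tag{3}$$

**Definition 10 (Exchanges)** *Given a transparent tower as above, $v$ may be exchanged with a binary node $z$ in two cases.*

*E1. $\mathrm{pa}(z)=N$ and $h_z=\pm g$.*

*E2. The tower has shape II with $m=2$, $z=u_2$, and the law of $(x_v,x_{u_1},x_z)$ is invariant under swapping $x_v$ with $x_z$ or with $1-x_z$.*

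*The exchange swaps $x_v$ and $x_z$ throughout the equations of $v,u_1,\dots,u_m,z$, and leaves all other equations unchanged. In the second alternative of each case, $1-x_z$ is used in place of $x_z$.*

An exchange preserves the distribution, because the product of the affected conditionals is invariant under the swap. In E2 this is the hypothesis. In E1 the product equals
$$p(x_{u_1},\dots,x_{u_m}\mid x_{\mathrm{pa}(v)})\,p(x_v\mid x_N)\,p(x_z\mid x_N).$$

To obtain the new graph, reverse $v\to u_1,\dots,v\to u_m$, and then the edges $u_l\to z$ in decreasing order of $l$. Each edge is covered when it is reversed. So the new graph is a Markov equivalent DAG, and the new model is faithful.

A *move* is a reversal or an exchange. The next lemma is the main step.

**Lemma 11** *Let $M$ and $M'$ be faithful extended models on $V\neq\emptyset$ with the same distribution. Suppose that their graphs $G$ and $G'$ have no common sink. Then some move of $M$ turns an edge towards a sink of $G'$ and turns no edge away from a sink of $G'$.*

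**Proof** Parents and children refer to $G$ unless stated otherwise. The graphs have the same skeleton and v-structures, which gives:

**(∗)** If $i\to j$ in $G$ and $j\to i$ in $G'$, then every other $G$-parent of $j$ is adjacent to $i$, and every other $G'$-parent of $i$ is adjacent to $j$.

*Step 1: the children of a sink.* Let $v$ be a sink of $G'$, with neighbour set $N_v$. Put $W=\mathrm{pa}(v)$, and list its children $u_1,\dots,u_m$ in topological order. By hypothesis, $m\ge1$.

By (∗), each $u_l$ is adjacent to all other nodes of $N_v$, and its parents lie in $N_v+v$. Acyclicity shows that the children form a tower over $W+v$. In particular, $v\to u_1$ is covered. If R1, R2 or R3 applies to it, we are done. So assume that this fails for every sink of $G'$.

Then $W+v+u_1$ is not an all-binary set of size at most three. Hence no $u_l$ has a product term in $M$, and $v$ has none in $M'$. Thus $v$ is linear in $N_v+v$, and Lemma 9 applies with $w=v$.

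If its index $k$ is at most one, then $v$ is linear in $W+v+u_1$. By Theorem 7(b), $v$ is binary, $u_1$ is continuous and $W\neq\emptyset$. So the tower has shape I. If $k\ge2$, alternative (a) of Lemma 9 has just been excluded, and (b) gives shape II.

Thus every sink $v$ of $G'$ is binary, its children form a transparent tower, $u_1$ is continuous, and $|N_v|\ge2$. Put $t_v=u_m$, so that $\mathrm{pa}(t_v)=N_v-t_v+v$. The node $t_v$ is binary only if $N_v=\{u_1,u_2\}$.

*Step 2: a second linear node.* Let $w$ be the last non-sink in a topological order of $G'$. Its set $S$ of $G'$-children is non-empty and consists of sinks of $G'$. Let $Q$ consist of $w$ and its $G'$-parents. No node of $Q$ is a sink of $G'$.

We claim that $N_v\subseteq Q$ for every $v\in S$. The set $N_v$ contains $w$ and is disjoint from $S$. So it suffices to show that each $i\in N_v-w$ is adjacent to $w$. If not, both are parents of $v$, and $w\to u_1\leftarrow i$ is a v-structure of $G$. It is then one of $G'$, which puts $u_1$ in $S$, a contradiction.

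Let $T$ consist of $w$ and its $G$-children in $Q$. By (∗), every $j\in T-w$ is adjacent to all other nodes of $Q$, and $\mathrm{pa}(j)\subseteq Q\cup S$. So $G$ orders $T$ totally, beginning with $w$. The nodes of $Q\setminus T$ are parents of $w$, hence of all nodes of $T$. Therefore
$$\mathrm{pa}(j)\cap Q=(Q\setminus T)\cup\{\text{predecessors of }j\text{ in }T\}\qquad(j\in T).\tag{4}$$

For each $v\in S$, either $t_v=w$ or $w\to t_v$, so $t_v\in T$. Fix $v\in S$ for which $t=t_v$ comes latest, and put $N=N_v$. Let $z_1,\dots,z_n$, $n\geq0$, be the nodes of $T$ after $t$. By (4), $N=Q\setminus\{z_1,\dots,z_n\}$.

No $z_l$ has a parent $v'\in S$, since $t_{v'}$ would then equal or follow $z_l$. Hence $z_1,\dots,z_n$ is a tower over $N$.

The set $N$ contains the continuous node $u_1$. So no $z_l$ has a product term in $M$, and $w$ has none in $M'$. Thus $w$ is linear in $Q$, and Lemma 9 applies. Both of its alternatives for $k\ge2$ would make $N$ all binary. One of the following therefore holds:

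- **(A)** $w$ is linear in $N$;
- **(B)** $z=z_1$ is binary, and $w$ is linear in $N+z$.

Let $g$ be the log-odds of $v$ given $x_N$. All its coefficients are non-zero. Put
$$L(x_N)=\log p(x_N,x_v=0)=\log p(x_N)-\phi(g).$$
Both $v$ and $t$ are linear in $N+v$. By (D), we can choose $D_t$ so that $D_tL$ is affine.

*Step 3: case (B), and case (A) with $w$ binary.* In case (B), put $\Phi=\phi(g)-\phi(h_z)$. Then $L+\Phi=\log p(x_N,x_z=0)$, so (D) gives a difference $D_w$ for which $D_w(L+\Phi)$ is affine. In case (A) with $w$ binary, the same holds with $\Phi=\phi(g)$.

We claim that, for some $D\in\{D_t,D_w\}$ and some continuous $j\in N$, the function $D\Phi$ does not depend on $x_j$.

If $t$ and $w$ are both binary, they coincide, by Step 1. Then $D_t\Phi$ is affine and bounded, and we take $j=u_1$.

Otherwise $D_tD_w\Phi$ is constant. (The two differences may have different steps when $t=w$.) One of them acts on a continuous coordinate $x_j$; let $D$ be the other. By Lemma 2(a), $D\Phi$ has a finite limit as $x_j\to\infty$. So the constant is zero, and $D\Phi$ is periodic in $x_j$. A periodic function with a limit is constant, which proves the claim.

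For $\Phi=\phi(g)$, the claim contradicts Lemma 2(a). In case (B), fix the other coordinates and write
$$D\Phi=\Delta_a\phi(\beta x_j+\rho)-\Delta_{a'}\phi(\beta'x_j+\rho'),\qquad a=Dg,\quad a'=Dh_z.$$
Lemma 2(c) gives $(\beta',\rho',a')=\pm(\beta,\rho,a)$. The sign is $\beta'/\beta$, so it does not depend on the fixed coordinates. Hence $h_z=\pm g$, and E1 applies.

*Step 4: case (A) with $w$ continuous.* Let $e'$ be the error of $w$ in $N$, with density $f'$. There are three cases.

i) Suppose that $t=w$. Lemma 5 makes $x_v$ independent of $x_{N-t}$. Since $|N|\ge2$, this contradicts (F).

ii) Suppose that $t\ne w$ is continuous. Put $A=N-w-t$ and write $g=\gamma e'+\eta x_t+\nu(x_A)$. Since $e'$ is independent of $(x_t,x_A)$, (F) gives $\eta\ne0$. Let $D^*$ be the difference that raises $x_t$ by one while fixing $e'$ and $x_A$, and let $D_w$ have step one. The operator $D^*D_w$ annihilates
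$$\log p(x_N)=\log f'(e')+\log p(x_{N-w}),$$
and it annihilates the affine function $D_tL$. Differences commute, so $D^*D_wD_t\phi(g)=0$. This contradicts Lemma 2(b).

iii) Suppose that $t$ is binary. Then $N=\{w,t\}$, with $w=u_1$ and $t=u_2$. Write $s=x_v$, $y=x_w$ and $s'=x_t$. Both binary nodes are linear in this triple, so
$$\log p(s,y,s')=\lambda(y)+s(a+\beta y)+s'(c+\gamma y)+\alpha ss'\tag{5}$$
for some function $\lambda$, with $\beta\gamma\ne0$. Replacing $s'$ by $1-s'$ if necessary, assume $\beta\gamma>0$.

The laws of $y$ given $s$ differ by a shift $b\neq0$. By (A), the laws of $y$ given $s'$ differ by a shift $b'\ne0$. Put $\eta=\alpha+\gamma b$ and $\eta'=\alpha+\beta b'$. Since $h_t=c+\gamma e_w+\eta s$, (F) gives $\eta\neq0$. Summing out $s'$, and respectively $s$, turns the two shift relations into
$$\Delta_b\lambda(y)+\beta y+\Delta_\eta\phi(c+\gamma y)=\text{const},\tag{6}$$
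$$\Delta_{b'}\lambda(y)+\gamma y+\Delta_{\eta'}\phi(a+\beta y)=\text{const}.\tag{7}$$
Difference (6) with step $b'$ and (7) with step $b$. Eliminating $\lambda$ gives
$$\beta b'+\Delta_{\gamma b'}\Delta_\eta\phi(c+\gamma y)=\gamma b+\Delta_{\beta b}\Delta_{\eta'}\phi(a+\beta y).$$
Letting $y\to\infty$ yields $\beta b'=\gamma b$, so $\eta'=\eta$. The decay rates in Lemma 2(b) then give $\beta=\gamma$, and hence $b=b'$. Subtracting (7) from (6) and using Lemma 2(c) gives $a=c$. Thus (5) is symmetric in $s$ and $s'$, and E2 applies.

The exchange found in Step 3 or 4 turns $v\to u_1,\dots,v\to u_m$ towards $v$. Every other edge it changes has both ends in $Q$, which contains no sink of $G'$. ■

**Theorem 12** *Two faithful LiM models have the same distribution if and only if one can be turned into the other by a sequence of moves R1, R2, R3, E1 and E2, through faithful extended models. The number of moves need not exceed the number of edges. The same holds for any two faithful extended models.*

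**Proof** We have shown that moves preserve the distribution. Conversely, let $M$ and $M'$ have the same distribution.

A common sink has the same parents and conditional distribution in both models. Deleting it leaves two faithful extended models with the same distribution. Any move of the reduced model is a move of the full model, since its conditions concern only the parent sets and marginal law of the nodes involved.

Delete a common sink whenever there is one, and otherwise apply Lemma 11 to $M$. A sink of the current $G'$ remains a sink until it is deleted. So each move turns at least one edge that is never turned again. After at most as many moves as edges, all nodes have been deleted. The moves have then turned $M$ into $M'$. ■

## 4. Verification Method

Theorem 12 reduces identifiability to a finite search: apply moves until no new graph appears, and keep the models without product terms. In two broad settings, inspecting the given model is enough.

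Call a covered edge $i\to j$ of a LiM model *balanced* if $j$ is binary, has exactly three parents, all binary, and
$$2c_j+\sum_{k\in\mathrm{pa}(j)}b_{jk}=0.$$
This is the zero-field condition behind the classical star–triangle transformation of Ising models.

**Corollary 13** *A faithful LiM model with no balanced edge is identifiable if and only if no move applies to it. In such a model, R3 can apply only with $|W|\le1$.*

**Proof** For an all-binary covered edge with $|W|\le2$,
$$\log p(x_K)=\log p(x_W)+x_ih_i-\phi(h_i)+x_jh_j-\phi(h_j).$$
Only $\phi(h_j)$ can have degree three. If $|W|\le1$, it does not, so R3 creates no product term.

If $|W|=2$ and the weights of $j$ are $b_1,b_2,b_3$, the cubic coefficient of $\phi(h_j)$ is $\Delta_{b_1}\Delta_{b_2}\Delta_{b_3}\phi(c_j)$. By Lemma 2(b), it vanishes exactly when the edge is balanced.

The other four moves create no product term. So any applicable move gives a different LiM model. The converse follows from Theorem 12. ■

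The second setting restricts the errors and leaves all parameters free.

**Condition T** *There are no continuous node $i$ and non-zero $b,\beta$ for which $\log f_i(y-b)-\log f_i(y)-\beta y$ is essentially bounded.*

The tail condition of Zeng et al. implies Condition T. The implication is strict: Condition T also holds for Gumbel errors, and for densities proportional to $e^{-|y|^\alpha}$ with any positive $\alpha\ne2$.

**Corollary 14** *Let $M$ be a faithful LiM model satisfying Condition T. Every faithful LiM model with the same distribution has the same equation at each node, except possibly at binary nodes with at most three parents, all binary. Moreover, $M$ is identifiable if and only if it contains neither of the following.*

*(a) A covered edge $i\to j$ for which $\mathrm{pa}(j)+j$ has at most three nodes, all binary.*

*(b) A pair $W$ of binary nodes and a binary path $v_0\to\dots\to v_r$, $r\ge1$, with $\mathrm{pa}(v_0)=W$ and $\mathrm{pa}(v_l)=W+v_{l-1}$ for $l\geq1$, such that every $W+v_{l-1}+v_l$ is pairwise and $W+v_r$ is pairwise.*

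**Proof** Each of R1, R2, E1 and E2 requires an error that violates Condition T:

- In R1, in R2 with a binary source, and in shape I, some error is $b$-Gaussian.
- In R2 with a continuous source, the source density is proportional to $f(y)e^{\phi(\kappa+\beta y)}$ with $f$ $b$-Gaussian. Differences of $\phi$ are bounded.
- In shape II, use (3). Its slope is the coefficient of $x_{u_1}$ in the log-odds of $v$ given $(x_{u_1},x_{u_2})$, which is non-zero by (F).

Since R3 changes no continuous error, it is the only move available at any stage. Theorem 12 now gives the first claim.

An edge of type (a) can be reversed without creating a product term, as shown above. Along a path of type (b), apply R3 to the edges in order. The result is a LiM model because $W+v_r$ is pairwise. So either pattern prevents identifiability.

Conversely, suppose that there is no edge of type (a). Call a binary node a *root* if its parent set is a pair $W$ of binary nodes. Its *tree* consists of itself and the binary nodes reached from it along paths with $\mathrm{pa}(v_l)=W+v_{l-1}$.

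Trees of different roots are disjoint. Indeed, an earliest common node would have parent set $W+i=W'+i'$, where its predecessors $i,i'$ in the two trees are distinct. Then $i\in W'\subseteq\mathrm{pa}(i')$ and $i'\in W\subseteq\mathrm{pa}(i)$, which is a cycle.

A move R3 with $|W|=2$ shifts one root to a neighbour in its tree. No tree loses a node. Since the move can be undone by one of the same kind, no tree gains a node either. The move also preserves the nodes with at most one parent, their parent sets, and the parent pairs of the roots. So it creates no edge of type (a).

Every sequence of moves therefore only shifts roots within fixed trees, and the root positions determine the graph. If the sequence ends at a different LiM model, some root has moved from $v_0$ to $v_r\ne v_0$. Each edge of the tree path between them has been reversed by R3, so its four-node set is pairwise. The set $W+v_r$ is pairwise because the final model has no product term. This is pattern (b). ■

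Condition T is imposed only on $M$, not on its competitors. For graphs without binary–binary edges, Lemma 4 also gives a result that needs no faithfulness. Its hypothesis on the errors again follows from the tail condition of Zeng et al.

**Proposition 15** *Let $M$ and $M'$ be LiM models, not necessarily faithful, with the same distribution. Suppose that $G$ has no binary–binary edge and that no continuous error density of either model is $b$-Gaussian for any $b$. Then $M=M'$.*

**Proof** A common sink has the same conditional law given all other variables, hence the same parents and equation. Delete common sinks repeatedly.

If nodes remain, take a sink $v$ of $G'$ and its last child $u$ in a topological order of $G$. Let $K$ consist of the nodes up to and including $u$. The law of $x_v$ given all other variables depends only on $x_{K-v}$. So $v$ is linear in $K$, with its equation from $M'$.

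The node $u$ is linear in $K$, with its equation from $M$ and $b_{uv}\ne0$. At least one of $u,v$ is continuous. Lemma 4 makes its error density $b$-Gaussian for some $b$, a contradiction. ■

## 5. Examples

Two-variable models show that none of R1–R3 can be omitted from Theorem 12. The next two models show the same for the exchanges. All their continuous errors are non-Gaussian.

### 5.1. A triangle

Let $x_1$ and $x_3$ be binary, with
$$h_1=\tfrac32,\qquad x_2=x_1+e_2,\qquad h_3=1+x_2-2x_1,$$
and let $f_2(y)\propto e^{-y^2/2}(1+e^y)(1+e^{y+1})$. This density is a mixture of three Gaussians. Multiplying the conditionals gives
$$p(x)\propto e^{-x_2^2/2}(1+e^{x_2})\exp\{(x_1+x_3)(1+x_2)-2x_1x_3\},$$
which is symmetric in $x_1$ and $x_3$.

The model is faithful. The display shows that each pair is dependent given the third variable. The pair $x_1,x_2$ is marginally dependent, and by symmetry so is $x_3,x_2$. The pair $x_1,x_3$ is dependent because $h_3=1+e_2-x_1$.

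The covered edges are $1\to2$ and $2\to3$. No reversal applies, since $f_2$ is not $1$-Gaussian and node $2$ has a parent. E1 does not apply, since it needs two non-adjacent nodes. Yet E2 reverses all three edges at once.

### 5.2. A cause and its copy

Let $x_1$ be standard Laplace and let $x_2,x_4$ be binary, with
$$h_2=x_1,\qquad x_3=\tfrac12x_1+x_2+e_3,\qquad h_4=\tfrac12x_1+x_3-\tfrac12.$$
Take $f_3(y)\propto\exp\{-y^2/2+\cos(2\pi y)/100\}$, which is $1$-Gaussian. By (1), the log-odds of $x_2$ given $(x_1,x_3)$ equal $h_4$. Hence, for a continuous function $F$,
$$\log p(x)=F(x_1)+\log f_3(x_3-x_1/2)+(x_2+x_4)h_4-\phi(h_4).$$

The mixed derivative in $(x_1,x_3)$ is at least $\frac12(1-\frac{4\pi^2}{100}-\frac14)>0$. Mixed differences with positive steps are positive for every other adjacent pair and zero for $(x_2,x_4)$. So $\log p$ is supermodular.

A strictly positive continuous density with this property is faithful to the undirected graph joining the pairs that are dependent given all other variables (Fallat et al., 2017). Here that graph is the skeleton of $G$. Since $G$ has no v-structure, the model is faithful.

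The covered edges are $1\to2$ and $2\to3$. No reversal applies, since $x_1$ is Laplace and node $2$ has a parent. E2 does not apply, since there is no binary source. Yet E1 exchanges nodes $2$ and $4$. The distribution does not reveal which of them is a cause of $x_3$ and which is an effect.

## 6. Conclusions

Three reversals and two exchanges account for all observational equivalences between faithful LiM models with positive error densities. This replaces the earlier sufficient conditions by an exact characterization at every parameter value. When a model has a balanced edge and also violates Condition T, deciding identifiability may require the finite search of Section 4.

The results concern population distributions, and we propose no estimator. The full classification without faithfulness remains open, as do the cases of vanishing error densities and of discrete variables with more than two values.
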